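# The Worst Case of Best Fit for Renting Servers with Discrete Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the server renting problem, jobs arrive and depart online, and an algorithm pays for the total time that its servers are in use. Best Fit does well in experiments, yet its competitive ratio is unbounded. The known bad sequences need arbitrarily fine job sizes, so we ask how bad Best Fit can be when sizes are integers and servers have capacity $E$. Let $\mu$ be the max/min ratio of job lengths. When ties go to the earliest opened server, we show that the competitive ratio is $\Theta(\min\{E,\sqrt{\mu E}\})$, and that it is $(1+o(1))\sqrt{\mu E}$ as $E/\mu\to\infty$. For even $E$ we determine it up to an additive constant. For $\mu>1$, the lower bounds hold for every deterministic way of breaking ties. In contrast, random ties give a ratio of $O(\mu+(\mu E\log E)^{1/3})$ against an oblivious adversary, which for $E\ge\mu$ is tight up to the logarithmic factor. Our deterministic analysis extends to Any Fit algorithms that rank servers by a nondecreasing function of their load. With real sizes and ties going to the earliest server, such an algorithm is competitive if and only if this function is constant near zero.

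## 1 Introduction

In online bin packing, items are revealed one by one and must be placed into bins of capacity 1. The *level* of a bin is the total size of its items. An *Any Fit* algorithm opens a bin only when the new item fits nowhere else. Among the bins with enough room, First Fit selects the earliest opened, Move To Front the most recently used, and Best Fit the one with the highest level.

The same algorithms can assign jobs to servers in the cloud. There, jobs eventually leave, and servers are paid for by time.

**Definition 1.** In the *server renting problem*, each job has a size in $(0,1]$ and is active during an interval $[a,d)$ whose *length* $d-a$ lies in $[1,\mu]$. At time $a$, without knowing $d$, an algorithm irrevocably assigns the job to a server. The total size of the active jobs in a server may never exceed 1. A server is rented from its first job until it becomes empty, and is then released. The cost is the total rental time. In the *discrete problem with capacity* $E\ge2$, all sizes are multiples of $1/E$.

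An algorithm is $c$-competitive if its cost on every sequence $\sigma$ is at most $c\cdot\mathrm{OPT}(\sigma)$ plus a constant, where $\mathrm{OPT}$ is the optimal offline cost. For a randomized algorithm we use the expected cost on a sequence that is fixed in advance. None of our upper bounds needs the additive constant.

### 1.1 Previous Work and Contribution

For classic bin packing, Best Fit and First Fit both have competitive ratio 1.7 [2]. Li, Tang and Cai [6] introduced server renting and showed that the ratio of Best Fit is unbounded even for fixed $\mu$. Kamali and López-Ortiz [3] proved a lower bound of $\mu$ for all deterministic algorithms and an upper bound of $2\mu+1$ for Next Fit, and they introduced Move To Front. First Fit is now known to be $(\mu+3)$-competitive [8], and Move To Front $(2\mu+2)$-competitive [7]. Li et al. [5] proved a bound of $3\mu+1$ for *monotone* Any Fit algorithms, a class that excludes Best Fit. Recent accounts still record only that Best Fit is unbounded [4, 7].

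This verdict does not cover the setting in which Best Fit was tested. The experiments in [3] use integer sizes and $E=1000$, and Best Fit wins them when $\mu$ is large. For discrete sizes, the general bounds in [3, 6] place every deterministic algorithm between $\mu E/(E+\mu-1)$ and $E$. We ask where Best Fit lies in this range. We know of no earlier upper bound below $E$. The sequence of [6], suitably tuned, gives a lower bound of order $(\mu E)^{1/3}$ when $E\geq\mu^2$ (see Section 4.1).

For $E\gg\mu$, the answer is the geometric mean of $\mu$ and $E$. Let

$$\rho(\mu,E)=\max_{r\in\{1,2,\dots\}}\ \frac{2r\mu E}{E+r(r+1)\mu}.$$

When ties go to the earliest opened server and $E$ is even, the ratio of Best Fit lies between $\rho-2$ and $\rho+10$. For all $E$ it lies between $\sqrt{\mu E}-2\mu-2$ and $\sqrt{\mu E}+10$ (Theorem 3).

The way ties are broken matters. For $\mu>1$ no deterministic rule escapes these lower bounds, and preferring the least recently used server raises the ratio to exactly $E$. Uniformly random ties give $O(\mu+(\mu E\log E)^{1/3})$ (Theorem 4).

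Theorem 3 comes from an analysis of algorithms that rank servers by an arbitrary nondecreasing score of their level (Theorems 1 and 2). That analysis also shows how to repair Best Fit for real sizes. If all levels below $\theta$ are treated as equal and ties go to the earliest server, the ratio is at most $\max\{2\mu,1/\theta\}+10$. No nondecreasing score is competitive without such a threshold (Section 5).

We use several earlier ideas. Keeping servers alive with ever smaller jobs is due to [6]. Separating jobs of size $1/2$ by small jobs comes from the standard bad sequence for Next Fit, which was adapted to server renting in [7, 9]. Our condition on ties is the monotonicity condition of [5]. Charging a distinguished server to the span of the input appears in [3, 7, 8].

## 2 Preliminaries

The set $S$ of allowed sizes is one of $(0,1]$, $[\epsilon,1]$ with $\epsilon\le1/2$, and $\{1/E,2/E,\dots,1\}$. In each case the level of a rented server also belongs to $S$. We write $\ell_B(t)$ for the level of server $B$ at time $t$, and $\ell_B(t^-)$ for its level just before $t$. We write $x^+$ for $\max\{x,0\}$.

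Let $load(t)$ be the total size of the jobs active at time $t$. Let $span(\sigma)$ be the total time during which some job is active, and let $util(\sigma)=\int load(t)\,dt$.

**Proposition 1** ([3, 6, 7]). $\mathrm{OPT}(\sigma)\ge\int\lceil load(t)\rceil\,dt\ge\max\{span(\sigma),util(\sigma)\}$.

**Proposition 2** ([3, 6]). *If all sizes are at least $\epsilon$, every algorithm is $1/\epsilon$-competitive. In the discrete problem, every deterministic online algorithm has ratio at least $\mu E/(E+\mu-1)$.*

We study the following family.

> *Score algorithm:* Fix a nondecreasing function $f:S\to\mathbb R$. The *score* of a server with level $x$ is $f(x)$. Place each job in a server of highest score among the rented servers that have room for it. If there is none, open a new server.

Best Fit has $f(x)=x$. First Fit and Move To Front have constant $f$ and differ only in how they break ties.

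We use one condition on ties for upper bounds and another for lower bounds.

- Ties are *monotone* if the rented servers are kept in a list, a tie goes to the first candidate in the list, and a server can overtake another only when it receives a job.
- *Condition (D)* holds if either $\mu>1$ and ties are broken by any deterministic online rule, or $\mu=1$ and ties go to the earliest opened server.

Preferring the earliest opened server satisfies both conditions for every $\mu\ge1$.

A *chain* is a sequence $x_1>\dots>x_r$ in $S$, with $r\ge1$, such that $f(x_1)>\dots>f(x_r)$. Define

$$\Phi=\sup_{\text{chains}}\ \frac{r\mu}{\frac12+\mu\sum_{i=1}^r x_i}.$$

The meaning of this fraction is as follows. An adversary pays $1/2$ to lift a server to a high level. It then keeps the server alive for time $r\mu$ by leading it down the chain. The next lemma does this to many servers at once.

**Lemma 1.** *Assume (D). Let $h\in S$ with $h\le1/2$, and let $x_1>\dots>x_r$ be a chain with $f(x_1)<f(h)$ and $2h+x_r>1$. The competitive ratio of the score algorithm is at least*

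$$\frac{r\mu}{\frac12+\mu\sum_{i=1}^r 1/\lfloor1/x_i\rfloor}.$$

*Proof.* Let $k$ be a common multiple of 2 and all the numbers $\lfloor1/x_i\rfloor$. Let $\gamma>0$ be small and put $\eta=2k\gamma$. A *generation* starting at time $T$ consists of $k$ jobs of equal size, which arrive at times $T+2j\gamma$ for $0\le j<k$.

The first generation has size $1-x_1>1/2$ and opens $k$ servers. It is followed by $n$ cycles, each consisting of generations of sizes $x_1,\dots,x_r,h$ in this order. We arrange that every generation puts one job in each of the $k$ servers. During a generation, call a server *served* once it has received its job, and call its job from the previous generation *old*.

- In a generation of size $x_i$, the old job of a server departs $\gamma$ after the server is served. At each arrival, the served servers then have level $x_i$, and the others have a level $y\in\{1-x_1,h,x_{i-1}\}$. Since $f(y)>f(x_i)$ and $y+x_i\le1$, the job goes to an unserved server.
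- In a generation of size $h$, the old jobs depart after the last arrival. A served server has no room for a second new job, since $2h+x_r>1$. An unserved server has room, so again the job goes to one of them.

It remains to fix the starting times. Suppose first that $\mu>1$, and take $2\eta\le\mu-1$. The successor of a generation of size $x_i$ starts $\mu-\eta$ after it, and the successor of any other generation starts $1+\eta$ after it. In a generation of size $h$ starting at $T$, the old jobs leave at $T+\eta$. Jobs of the final generation have length 1. Then jobs of size $x_i$ have lengths in $[\mu-2\eta,\mu]$, and all others have lengths in $[1,1+2\eta]$.

If $\mu=1$, all jobs have length 1. A generation of size $x_i$ starts $1-\gamma$ after its predecessor, and one of size $h$ starts $1-\eta$ after its predecessor. As ties go to the earliest server, the $j$-th job of each generation enters the $j$-th server. The departures therefore occur as required.

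In both cases the algorithm pays at least $nkr(\mu-\eta)$. Packing each generation separately gives

$$\mathrm{OPT}\le k(1+2\eta)+nk\Big(\frac{1+2\eta}{2}+(\mu+\eta)\sum_i\frac1{\lfloor1/x_i\rfloor}\Big).$$

Let $n\to\infty$ and $\gamma\to0$. ∎

**Theorem 1.** *Assume (D). If $1/2\in S$ and $f(x)<f(1/2)$ for all $x\in S$ below $1/3$, the score algorithm has competitive ratio at least $\Phi-2$.*

*Proof.* We may assume $\Phi>3$. Fix $\lambda$ with $3<\lambda<\Phi$. Some chain satisfies $\mu\sum_i(1-\lambda x_i)>\lambda/2$. This remains true after deleting all entries $x_i\ge1/\lambda$. The remaining entries are below $1/3$, so Lemma 1 applies with $h=1/2$. Moreover,

$$\frac1{\lfloor1/x_i\rfloor}\le\frac{x_i}{1-x_i}\le\frac{\lambda}{\lambda-1}\,x_i .$$

The ratio is thus at least $\frac{\lambda-1}{\lambda}\cdot\frac{r\mu}{1/2+\mu\sum_i x_i}>\lambda-1$. Let $\lambda\to\Phi$. ∎

For upper bounds, we assume that all arrivals and departures occur at distinct times. To justify this, list the events in the order in which they are processed and delay the $i$-th one by $i\eta$. The order is unchanged, so the same assignment still follows the algorithm's rule. The lengths lie in $[1,\mu+O(\eta)]$. The algorithm's cost, $\Phi$ and the lower bounds on OPT in Proposition 1 all converge as $\eta\to0$.

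A rented server is *light* if its level is at most $1/2$, and *heavy* otherwise. We use two facts repeatedly.

- **(F1)** If a server is light just after receiving a job, that job would have fitted in every light server.
- **(F2)** A server that is rented at time $t$ receives a job in $(t-\mu,t]$.

## 3 Score Algorithms

We now show that, when ties are monotone, no sequence exceeds $\Phi$ by more than an additive constant. The main observation is that light servers can take turns in receiving jobs only if their scores keep falling.

**Theorem 2.** *A score algorithm with monotone ties and $\Phi<\infty$ has cost at most $(\Phi+8)\,util(\sigma)+2\,span(\sigma)$ on every sequence $\sigma$. In particular, it is $(\Phi+10)$-competitive.*

*Proof.* Put $\lambda=\Phi+8$. A *light period* of a server is a maximal interval during which it is light. If $B$ is light at time $t$, let $low_B(t)$ be its lowest level from the start of its current light period up to $t$. A light server $B$ is

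- the *senior* at time $t$ if its current light period began before those of all other light servers;
- *stalled* at time $t$ if its current light period began by time $t-\mu$ and $f(low_B(t))=f(low_B(t-\mu))$;
- *exempt* if it is the senior or is stalled.

We also mark some times for each server $B$. The first mark $u_1$ is the first time at which $B$ is heavy. The mark $u_{j+1}$ is the first time at or after $u_j+2$ at which $B$ is heavy. Let $n_B\ge0$ be the number of marks. We prove the following claims.

*Claim 1:* At any time, at most two servers are exempt.

*Claim 2:* In each light period of $B$, the integral of $(1-\lambda\ell_B)^+$ over the times at which $B$ is not stalled is at most $\Phi/2$.

*Claim 3:* $n_B(\Phi/2+2)\le\lambda\int(\ell_B-1/\lambda)^+$.

First we derive the theorem. Let $D_B$ be the integral of $(1-\lambda\ell_B)^+$ over the times at which $B$ is rented and not exempt.

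If $B$ is light when it is opened, then by (F1) there is no other light server at that moment. Hence $B$ is the senior until its first mark, or until its release if it has no mark. This time contributes nothing to $D_B$. Each interval $[u_j,u_j+2)$ contributes at most 2. The time from $u_j+2$ to the next mark, or to the release, lies in a single light period and contributes at most $\Phi/2$ by Claim 2. So $D_B\le n_B(\Phi/2+2)$.

For every $x\ge0$ we have $1=\lambda\min\{x,1/\lambda\}+(1-\lambda x)^+$. By Claim 3, the time during which $B$ is rented and not exempt is therefore at most

$$\lambda\int\min\{\ell_B,1/\lambda\}+\lambda\int(\ell_B-1/\lambda)^+=\lambda\int\ell_B .$$

Summing over $B$ gives $\lambda\cdot util(\sigma)$. By Claim 1, the exempt time adds at most $2\,span(\sigma)$. It remains to prove the claims.

For Claim 1, let $B$ be stalled at time $t$ and put $m=f(low_B(t))$. At some time $s\le t-\mu$ in its current light period, $B$ has score $m$. Let $u_B$ be the first time after $s$ at which $B$ receives a job. By (F2), $u_B\le t$. The score of $B$ is $m$ just before $u_B$, and at least $m$ throughout $[u_B,t]$. We assert:

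$$\text{no other server that is light throughout }[u_B,t]\text{ receives a job in }(u_B,t].\tag{1}$$

Let $C$ be such a server. By (F1), the job arriving at $u_B$ fitted in $C$. So just before $u_B$, either $C$ had score below $m$, or it had score $m$ and was behind $B$ in the list. Until $C$ receives a job, its score cannot rise and it cannot overtake $B$. Thus $B$ remains preferred to $C$. But by (F1), the first job that $C$ received in $(u_B,t]$ would also fit in $B$. This proves (1).

Suppose that $u_B\le t-\mu$. By (1) and (F2), no other server is light throughout $[u_B,t]$, so $B$ is the senior at time $t$. Hence every stalled server $B$ other than the senior has $u_B>t-\mu$. Suppose that there are two of these, $B$ and $C$, with $u_B<u_C$. Then $C$ is light throughout $[u_B,t]$ and receives a job at $u_C$, contradicting (1). So at most one server besides the senior is exempt.

For Claim 2, let the light period begin at time $b$, and fix $s\in[b,b+\mu)$. Among the times $s,s+\mu,s+2\mu,\dots$ in the period, let $t_1<t_2<\cdots$ be those at which $B$ is not stalled. Put $x_i=low_B(t_i)\le\ell_B(t_i)$. For $i\ge2$ we have $t_i-\mu\ge t_{i-1}\ge b$, and so

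$$f(x_i)<f(low_B(t_i-\mu))\le f(x_{i-1}).$$

The $x_i$ below $1/\lambda$, if there are any, therefore form a chain. By the definition of $\Phi$,

$$\sum_i(1-\lambda\ell_B(t_i))^+\le\sum_{i:\,x_i<1/\lambda}(1-\Phi x_i)\le\frac{\Phi}{2\mu}.$$

Integrating over $s$ proves the claim.

For Claim 3, note that a job active at $u_j$ is active for at least one unit of time within $[u_j-1,u_j+1]$. The jobs in $B$ at time $u_j$ have total size above $1/2$. Hence

$$\int_{u_j-1}^{u_j+1}\Big(\ell_B-\frac1\lambda\Big)^+\ge\frac12-\frac2\lambda=\frac{\Phi/2+2}{\lambda}.$$

These intervals have disjoint interiors, and the claim follows by summing over $j$. ∎

For constant $f$ we have $\Phi\le2\mu$. So every monotone Any Fit algorithm is $(2\mu+10)$-competitive. For $\mu>9$ this improves the one-dimensional bound $3\mu+1$ of [5].

## 4 Best Fit Algorithm

**Theorem 3.** *Let $c$ be the competitive ratio of Best Fit for the discrete problem with capacity $E$, and let $\rho=\rho(\mu,E)$.*

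*(a) With monotone ties, $c\le\min\{E,\rho+10\}$. Moreover, $\rho<\sqrt{\mu E}$.*

*(b) Under (D), $c\ge\sqrt{\mu E}-2\mu-2$. If $E$ is even, also $c\ge\rho-2$.*

*When both conditions on ties hold, $c=\Theta(\min\{E,\sqrt{\mu E}\})$, and $c=(1+o(1))\sqrt{\mu E}$ as $E/\mu\to\infty$.*

*Proof.* The chain of length $r$ with the smallest sum is $r/E,\dots,1/E$. Its value in the definition of $\Phi$ is

$$\frac{2\mu E}{E/r+(r+1)\mu}.$$

The denominator exceeds $2\sqrt{\mu E}$, and it increases for $r\ge\sqrt{E/\mu}$. So the restriction $r\le E$ is immaterial, and $\Phi=\rho<\sqrt{\mu E}$. Theorem 2 and Proposition 2 give (a). Theorem 1 gives the bound for even $E$.

For general $E$, put $w=\sqrt{E/\mu}$. Since $\sqrt{\mu E}-2\mu\le E/8$, the first bound in (b) is trivial unless $w>2$ and $E>24$. In that case take $r=\lceil w\rceil$, $h=\lfloor E/2\rfloor/E$ and the chain $(r+1)/E,\dots,2/E$. We have $r+1<\sqrt E+2<\lfloor E/2\rfloor$ and $2h+2/E>1$, so Lemma 1 applies. Using $1/\lfloor1/x_i\rfloor\le x_i/(1-x_1)$, we get

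$$c\ge\Big(1-\frac{r+1}E\Big)\frac{2\mu E}{E/r+(r+3)\mu}\ge\Big(1-\frac{w+2}{E}\Big)\frac{\sqrt{\mu E}}{1+2/w}\ge\sqrt{\mu E}-\frac{w+2}{w}-2\mu .$$

This proves (b). For the final statement, use (b) when $E\ge100\mu$ and the lower bound of Proposition 2 otherwise. ∎

**Example 1.** For $E=1000$ and $\mu=10$, the maximum in $\rho$ is attained at $r=10$, and $\rho\approx95.2$. With ties going to the earliest server, the ratio of Best Fit is between 93 and 106. Proposition 2 only places it between 9.9 and 1000.

Theorem 3(a) needs both of its assumptions. A lower bound on sizes cannot replace discreteness, and ties cannot be arbitrary. For the second point, consider the list rule *Move To Back*, which sends a server to the end of the list whenever it receives a job.

**Proposition 3.** *(a) Under (D), Best Fit has ratio at least $1/\epsilon-2$ for sizes in $[\epsilon,1]$.*

*(b) In the discrete problem with $E\ge3$, every score algorithm with Move To Back ties has ratio exactly $E$, for every $\mu\ge1$.*

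*Proof.* In (a), there are arbitrarily long chains arbitrarily close to $\epsilon$. So $\Phi=1/\epsilon$, and Theorem 1 applies.

For (b), send one generation of $k$ jobs of size $1-1/E$, where $E$ divides $k$. Follow it by many generations of size $1/E$, timed like the generations of size $x_i$ in the case $\mu=1$ of Lemma 1. Unserved servers always score at least as high as served ones, and they precede them in the list. So the $j$-th job of each generation enters the $j$-th server. As $\gamma\to0$, the algorithm pays $k$ per generation. OPT pays at most $k/E$ for each generation after the first. Proposition 2 gives the matching upper bound. ∎

It is remarked in [3] that the analysis of Move To Front extends to list algorithms that reorder only after placing a job. Part (b) with constant $f$ shows that this needs a further condition, such as monotonicity.

### 4.1 Improving the Competitive Ratio: Random Best Fit Algorithm

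In Lemma 1, any number of servers share a level, and the adversary relies on knowing which of them receives the next job. Randomization removes that knowledge.

> *Random Best Fit:* Place each job in a server chosen uniformly at random, with fresh randomness, among the fullest servers that have room for it. If no server has room, open a new one.

**Theorem 4.** *For the discrete problem with capacity $E$, the competitive ratio of Random Best Fit against an oblivious adversary is at most*

$$8\mu+10\,\big(\mu E\log_2(2E)\big)^{1/3}+8 .$$

*If $E\ge\mu$, the ratio is $\Omega(\mu+(\mu E)^{1/3})$, and this lower bound holds for Best Fit with any way of breaking ties.*

*Proof.* Fix the input, an integer $R\ge1$ and a time $t$. Put $\tau=t-R\mu$. We bound the expected number of servers rented at time $t$, conditioned on the execution up to time $\tau$.

Let $V$ be the total size of the jobs that are active at some time in $[\tau,t]$. At most $2V$ servers are heavy at some time in $[\tau,t]$. By (F1), at most one server is opened after $\tau$ and stays light from its opening until $t$. All remaining servers rented at $t$ are light throughout $[\tau,t]$.

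From now on, measure levels in units of $1/E$, and let $\Lambda=E\cdot load(\tau)$. If $\Lambda=0$, there are no remaining servers. Otherwise put

$$g=\log_2(2\Lambda),\qquad L=\sqrt{\Lambda R/g}.$$

At most $\Lambda/L$ servers have level above $L$ at time $\tau$. For $s\in[\tau,t]$, let $K(s)$ be the set of servers that have level at most $L$ at time $\tau$ and are light throughout $[\tau,s]$. Note that $|K(\tau)|\le\Lambda$. We have to bound $N=|K(t)|$.

An arrival in $(\tau,t]$ is a *hit* if the job goes to a member of $K$ and leaves it light. By (F1), the recipient is a fullest member of $K$. The hit is *contested* if $K$ has at least two fullest members just before it. Let $Z$ be the number of contested hits. We prove the following claims.

*Claim 1:* $R(N-1)\le L+Z$.

*Claim 2:* $\mathbb E[Z]\le2(Lg+R\mu+2V)$.

Together they give $\mathbb E[N]\le1+2\mu+4V+3Lg/R$. The expected number of servers at time $t$ is therefore at most

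$$2+2\mu+6V+4\sqrt{\Lambda g/R}.$$

Put $y=\lceil load(\tau)\rceil$. Then $\Lambda\le yE$ and $g\le y\log_2(2E)$. So the last term may be replaced by $4y\sqrt{E\log_2(2E)/R}$, which also covers the case $\Lambda=0$.

Now integrate over the times $t$ at which some job is active. Every job has length at least 1, so $\int V\,dt\le(1+R\mu)\,util(\sigma)$. By Proposition 1, the ratio is at most

$$8+2\mu+6R\mu+4\sqrt{E\log_2(2E)/R}.$$

Choosing $R=\lceil(E\log_2(2E)/\mu^2)^{1/3}\rceil$ gives the stated bound.

To prove the claims, let $z(s)$ be the second largest level in $K(s)$, counted with multiplicity. Set $z(s)=0$ if $|K(s)|\le1$. The integer $z(s)$ starts at no more than $L$ and never increases. Indeed, a hit raises only a fullest member, and any other event can only lower a member's level or remove a member.

For Claim 1, call a hit a *switch* if its recipient differs from that of the previous hit. Split $(\tau,t]$ into $R$ intervals of length $\mu$. By (F2), each member of $K(t)$ is hit in each interval, so there are at least $R(N-1)$ switches.

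Consider an uncontested switch to $C$ at time $v$, and let the previous hit go to $B$ at time $u$. Then $\ell_B(u)>\ell_C(u)$, and $C$ receives no job in $(u,v)$. Hence

$$z(u)\ge\ell_C(u)\ge\ell_C(v^-)>z(v^-).$$

The intervals $(u,v)$ of different switches are disjoint. So at most $L$ switches are uncontested, and the claim follows.

For Claim 2, consider a contested hit at time $u$ with recipient $B$. Let $U$ be the set of fullest members of $K$ just before $u$. Their common level $j=z(u^-)\le L$ is the *level of the hit*. Order $U$ by the time at which the first of each server's present jobs departs. Call the hit *lucky* if $B$ is among the last $\lceil|U|/2\rceil$ servers in this order.

Since the input is fixed, the order is determined before the random choice at time $u$. All members of $U$ are equally likely to be chosen. So for each arrival, given the past, a lucky hit is at least half as likely as a contested hit. It thus suffices to show that there are never more than $Lg+R\mu+2V$ lucky hits.

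Suppose that the hit at $u$ is not the last contested hit of level $j$. Let the next one occur at time $v$, with set $U'$. Then $z=j$ throughout $[u,v)$. No member other than $B$ is hit in $(u,v)$, because the first such hit would be a contested hit of level $j$. Consequently $U'\subseteq U$, and a server other than $B$ that loses a job in $(u,v)$ is not in $U'$.

The level of $B$ exceeds $j$ at time $u$, while no member of $K$ exceeds $j$ just before $v$. So one of the following happens during $(u,v)$.

1. The server $B$ becomes heavy. It then leaves $K$ for good, so this case occurs at most $2V$ times in total.
2. The server $B$ loses a job that arrived at or after $u$. Then $v-u>1$. The intervals $(u,v)$ are disjoint, even for different levels, so this case occurs at most $R\mu$ times in total.
3. The server $B$ loses a job that it held before $u$. Then every server preceding $B$ in the order of $U$ also loses a job. If the hit is lucky, it follows that $|U'|\le\lceil|U|/2\rceil$.

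The sets $U$ of one level are nested, and their sizes lie between 2 and $\Lambda$. So each level has at most $\log_2\Lambda$ lucky hits of the third kind. Adding the last contested hit of the level gives at most $g$ hits for each of at most $L$ levels. This proves Claim 2.

For the lower bound, we give two sequences on which no tie occurs. Each can be repeated to overcome an additive constant.

The first is the sequence of [3]. At time 0, send $E^2$ jobs of size $1/E$, which fill $E$ servers one after another. The first job of each block of $E$ has length $\mu$, and the others have length 1. The ratio is at least $\mu E/(E+\mu-1)\ge\mu/2$. This suffices if $E<\mu^2$ or $\mu E<64$.

Otherwise, we tune the construction of [6]. Put $k=\lfloor(\mu E)^{1/3}\rfloor\ge4$ and $r=\lfloor(E/\mu^2)^{1/3}\rfloor\ge1$. Then $rk^2\le E$ and $(r+1)k\le E/2$. Send jobs with the following strictly decreasing sizes, in units of $1/E$:

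$$\lfloor E/2\rfloor+k,\ \dots,\ \lfloor E/2\rfloor+1,\quad rk,\ rk-1,\ \dots,\ 1 .$$

The first $k$ jobs have length 1, arrive $2\gamma$ apart, and open $k$ servers. For $i>k$, job $i$ has length $\mu$ and arrives $\gamma$ before job $i-k$ departs. For small $\gamma$, the servers at that moment hold the jobs $i-k,\dots,i-1$, one each. So job $i$ joins job $i-k$.

Best Fit pays at least $kr(\mu-\gamma)$. Each later block of $k$ jobs fits in one server, so $\mathrm{OPT}\le k+r(\mu+2k\gamma)$. Letting $\gamma\to0$, the ratio is at least $kr\mu/(k+r\mu)\ge(\mu E)^{1/3}/4$. ∎

## 5 Toward Practical Algorithms: Threshold and Rounded Best Fit

We return to arbitrary real sizes, $S=(0,1]$. The previous section suggests that Best Fit fails because it reacts to tiny differences between nearly empty servers. Two simple variants ignore these differences. Rounding scores into buckets is already used in practice, for example in the Protean allocator [1].

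> *Threshold Best Fit:* For a parameter $0<\theta<1/2$, use the score $f(x)=\max\{x,\theta\}$.
>
> *Rounded Best Fit:* For an integer $q\ge2$, use the score $f(x)=\lfloor qx\rfloor$.

**Theorem 5.** *Both algorithms have ratio at most $\Phi+10$ with monotone ties, and at least $\Phi-2$ under (D). For Threshold Best Fit, $\Phi=\max\{2\mu,1/\theta\}$. For Rounded Best Fit,*

$$\Phi=\max_{r\in\{1,2,\dots\}}\frac{2r\mu q}{q+r(r-1)\mu}.$$

*The latter equals $2\mu$ if $q\le2\mu$, and lies between $\sqrt{\mu q}$ and $\sqrt{\mu q}+\mu$ if $q\ge\mu$.*

*Proof.* Both scores satisfy $f(x)<f(1/2)$ for $x<1/3$, so Theorems 1 and 2 apply. It remains to compute $\Phi$.

For Threshold Best Fit, a chain has at most one entry in $(0,\theta]$. The infimum of the sums of chains of length $r$ is thus $(r-1)\theta$. The value $r\mu/(1/2+(r-1)\mu\theta)$ is monotone in $r$, starts at $2\mu$ and tends to $1/\theta$.

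For Rounded Best Fit, the infimum is $r(r-1)/(2q)$, for $r\le q+1$. This gives the value $2\mu q/(q/r+(r-1)\mu)$. It decreases for $r\ge\sqrt{q/\mu}$, so the restriction on $r$ is immaterial. It equals $2\mu$ for $r=1$, and for $r\ge2$ it is at most $2\mu$ whenever $q\le r\mu$.

Finally, let $q\ge\mu$. The choice $r=\lceil\sqrt{q/\mu}\,\rceil$ gives at least $\sqrt{\mu q}$. Every $r$ gives at most $2\mu q/(2\sqrt{\mu q}-\mu)\le\sqrt{\mu q}+\mu$. ∎

In particular, for $\mu>1$ and monotone ties, Best Fit becomes $(2\mu+10)$-competitive once all levels below $1/(2\mu)$ are treated as equal. Some threshold is unavoidable.

**Proposition 4.** *Let $S=(0,1]$, and suppose that ties are monotone and (D) holds. A score algorithm has a finite competitive ratio if and only if $f$ is constant on $(0,\theta]$ for some $\theta>0$.*

*Proof.* If $f$ is constant on $(0,\theta]$, then $\Phi\le\max\{2\mu,1/\theta\}$ as above, and Theorem 2 applies. Otherwise, every $x$ has some $y<x$ with $f(y)<f(x)$. For each $r$, there are then chains of length $r$ with $f(x_1)<f(1/2)$ and arbitrarily small entries. By Lemma 1 with $h=1/2$, the ratio is at least $2r\mu$ for every $r$. ∎

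## 6 Concluding Remarks

The worst case of Best Fit depends on how many low levels it can tell apart. With integer sizes, $E\gg\mu$ and ties going to the earliest server, its ratio is about $\sqrt{\mu E}$. Random ties reduce the dependence on $E$ to roughly a cube root, and a threshold removes it.

Several questions remain. Our bounds for Random Best Fit differ by a factor of up to $O((\log E)^{1/3})$, and we do not know whether the logarithm is needed. For odd $E$, our deterministic bounds differ by $O(\mu)$ rather than by a constant. We have also not studied the average-case cost of the variants in Section 5. It would be useful to know how large the threshold can be before the good typical behaviour of Best Fit is lost.
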